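# The Price of Few Inference Operations in Structured Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The orbit loss of Karmon and Keshet was designed to combine one inference operation per update with the dimension-free guarantee of the structured probit loss. We determine how far these goals are compatible for any learning rule that uses the decoder as a black box. Consider $m$ examples, $d$ features and $N$ labels, each decodable with normalized margin $\eta$ by a known weight vector, where $\eta^{-2}\le\ln N$. With unlimited inference, the regularized probit risk can be minimized to accuracy $O(1/m)$. With one inference operation per example, we show that the optimal accuracy is $\Theta(d/m)$, even for four labels. With a random number of operations of bounded third moment, it is $\Theta(\min\{d,\eta^{-2}\ln N\}/m)$. The lower bounds allow cost-augmented inference and have counterparts for the unregularized risk. The dimension-free upper bound comes from an orbit-like update that is an exactly unbiased estimate of the probit gradient. It uses at most six plain inference operations on average and evaluates the cost once.

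## 1 Introduction

Three resources are spent in training a structured predictor. The first is data. The second is inference, since each look at an exponentially large label set means solving a combinatorial problem. The third is knowledge of the cost: some methods only evaluate it, while others must optimize over it. This paper asks how much of the first resource is needed to save on the other two.

Methods aimed at the risk strike this balance differently. Direct loss minimization (McAllester et al., 2010) and the structured ramp loss (Do et al., 2008) use two inference operations per update, one of them cost-augmented. The structured probit loss (Keshet et al., 2011; McAllester and Keshet, 2011) needs only plain inference, and its generalization bound involves neither $d$ nor $N$. Its gradient, however, is estimated from many perturbed decodings. Karmon and Keshet (2015) proposed the orbit loss in order to keep such a guarantee with a single inference. Their update is the cost times a scalar times a normalized feature difference.

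The probit gradient has since been studied in the literature on perturbed optimizers (Berthet et al., 2020). Aubin-Frankowski et al. (2024) prove generalization bounds for perturbed decoders with black-box costs, and note the high variance of the usual score-function estimator. That variance is of order $d$. Petersen et al. (2024) and Zhao et al. (2026) reduce it by control variates or better sampling. Lee et al. (2018) estimate gradients by integrals over decision boundaries, assuming that the bounding hyperplanes are listed explicitly. Dimension-dependent lower bounds are known when only function values are observed (Shamir, 2013; Duchi et al., 2015). They do not apply to a decoder, whose answers reveal feature vectors and hence exact boundary normals. We know of no earlier sharp bounds for minimizing the probit risk with this kind of access.

Our aim is to supply them. Put $\Gamma=\min\{d,\eta^{-2}\ln N\}$. For the regularized probit risk, in the parameter ranges of Theorems 7 and 8, the picture is as follows.

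| Inference operations per example | Best achievable excess |
|---|---|
| unlimited | $O(1/m)$ |
| random, with bounded third moment | $\Theta(\Gamma/m)$ |
| at most one | $\Theta(d/m)$, already for $N=4$ and constant $\eta$ |

Thus no single-pass, single-inference rule is dimension-free, whatever loss it comes from. A few more operations remove the dimension, but the factor $\eta^{-2}\ln N$ that replaces it is unavoidable.

Section 2 defines the model. Section 3 presents the new update rule, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Formal Settings

Examples $(x,y^\star)$ are drawn from a distribution $\rho$. Each input has at most $N$ feasible labels, where $N\ge3$, and the target $y^\star$ is among them. Their feature vectors $\phi(x,y)\in\mathbb R^d$ are distinct. The cost $\ell$ is known, takes values in $[0,1]$, and satisfies $\ell(y,y)=0$. The decoder returns $\hat y_w=\arg\max_y w\cdot\phi(x,y)$, with ties broken by a fixed order. We write $\Delta\phi(y,y')=\phi(x,y)-\phi(x,y')$ and $\delta\phi=\Delta\phi/\|\Delta\phi\|$. The letters $c,C$ denote positive absolute constants.

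**Margin.** We use the normalized margin of Karmon and Keshet, applied to each label. A problem has *margin* $\eta\in(0,1]$ if every feasible $y$ comes with a unit vector $u_y$, its *witness*, such that
$$u_y\cdot\delta\phi(y,y')\ge\eta\qquad\text{for all feasible }y'\ne y .$$
This is a property of the feature map and does not require separable data. For instance, suppose the features are binary with exactly $k$ ones, as for indicator encodings of sequences, spanning trees or perfect matchings. Then $u_y=\phi(x,y)/\sqrt k$ gives $\eta=1/\sqrt{2k}$.

**Objectives.** With $\epsilon\sim\mathcal N(0,I_d)$, the risk, the probit risk and the regularized probit risk are
$$R_0(w)=\mathbb E\,\ell(y^\star,\hat y_w),\qquad R(w)=\mathbb E\,R_0(w+\epsilon),\qquad F(w)=R(w)+\tfrac12\|w\|^2 .$$
We have $\nabla R(w)=\mathbb E[\ell(y^\star,\hat y_{w+\epsilon})\,\epsilon]$, which has norm at most 1. For a unit vector $e$,
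$$|e^\top\nabla^2R(w)\,e|=\big|\mathbb E[R_0(w+\epsilon)((e\cdot\epsilon)^2-1)]\big|\le\mathbb E((e\cdot\epsilon)^2-1)_+<\tfrac12 .$$
So $F$ is $\frac12$-strongly convex and $\frac32$-smooth. Lower bounds for $F$ therefore cannot be attributed to non-convexity.

**Learners.** A learner receives the targets of $m$ independent examples, with their feature vectors and witnesses. It learns anything further through *calls*. A call specifies an example, a vector $q$ and a scalar $\lambda$. It returns the maximizer of
$$q\cdot\phi(x,y)+\lambda\,\ell(y^\star,y),$$
together with its feature vector and witness. The call is *plain* if $\lambda=0$. The learner may be randomized, may interleave examples adaptively, and has unlimited computation. It outputs $\hat w\in\mathbb R^d$.

Let $n_i$ be the number of calls on example $i$. The learner has *budget* $T\ge1$ if $\frac1m\sum_i\mathbb E n_i^3\le T^3$ on every problem. Running the orbit rule for $T$ epochs has budget $T$, and running the ramp or direct loss rule for $T$ epochs has budget $2T$.

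As a benchmark, the PAC-Bayesian bound of Keshet et al. (2011) implies that minimizing the empirical probit loss over $\|w\|\le\sqrt d$ gives expected excess probit risk $O(\sqrt{d/m})$ relative to that ball. Our proofs do not use this fact.

## 3 A Boundary Update Rule

Fix an example with at least two labels, since otherwise the gradient is zero. Define
$$v_{yy'}=\frac{\Delta\phi(y,y')}{u_y\cdot\Delta\phi(y,y')},\qquad t_y(z)=\min_{y'\ne y}z\cdot v_{yy'},\qquad r=\frac1{\sqrt{\ln N}} .$$
Then $\|v_{yy'}\|\le1/\eta$ and $t_y(z-su_y)=t_y(z)-s$. The decoder returns $y$ at $z$ if $t_y(z)>0$, and does not if $t_y(z)<0$. So $t_y(z)$ is the distance from $z$ to the decision boundary in the direction $-u_y$. The rule looks for this boundary.

1. Draw $\epsilon$ and decode $z=w+\epsilon$. Let $\hat y$ be the answer, and put $u=u_{\hat y}$ and $a=u\cdot\epsilon$.
2. Decode $z-ru$. If the answer is $\hat y$, return $\hat g=0$. Otherwise call the answer $y_0$ and start with the interval $[0,r]$.
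3. Draw an independent integer $J\ge0$ with $\mathbb P(J\ge j)=0.8^j$. For $j=1,\dots,J$, decode $z-su$, where $s$ is the midpoint of the current interval. If the answer is $\hat y$, keep the upper half and set $y_j=y_{j-1}$. Otherwise keep the lower half and let $y_j$ be the answer.
4. With $v_j=v_{\hat yy_j}$, return
$$\hat g=\ell(y^\star,\hat y)\Big(H_0+\sum_{j=1}^J\frac{H_j-H_{j-1}}{0.8^j}\Big),\qquad H_j=\Big(\frac1r+a\Big(1-\frac{z\cdot v_j}{r}\Big)\Big)v_j .$$

Every term has the form of the orbit update: the cost, a scalar and a normalized feature difference. Here the prediction is compared with a neighboring label rather than with the target. The rule makes at most $2+J$ plain calls, and $\mathbb EJ=4$. The cost need not be decomposable.

Integrating out one direction is the idea of conditional Monte Carlo (Fu and Hu, 1997). The random truncation in step 4 is that of McLeish (2011) and Rhee and Glynn (2015). The main task is to show that bisection finds the boundary *normal* at a geometric rate, uniformly over all decoders.

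## 4 Analysis

We first analyze the rule with the boundary located exactly. Let $t=t_{\hat y}(z)$ and $v=\nabla t_{\hat y}(z)$, which exists almost surely. Set
$$H=\mathbf 1\{t<r\}\Big(\frac1r+a\Big(1-\frac tr\Big)\Big)v .$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 1.** (i) $\mathbb E[\ell(y^\star,\hat y)H]=\nabla_w\mathbb E\,\ell(y^\star,\hat y_{w+\epsilon})$.

(ii) Let $z'=w+\epsilon\cos\sigma+\xi\sin\sigma$, where $\sigma\ge0$ and $\xi$ is an independent copy of $\epsilon$. Then $\mathbb P(\hat y_z\ne\hat y_{z'})\le\sigma/(r\eta)$.

*Proof.* Fix $y$. Write $\epsilon=a_yu_y+\epsilon_\perp$ with $\epsilon_\perp\perp u_y$, and put $h=t_y(w+\epsilon_\perp)$. Then $t_y(z)=h+a_y$, and $\nabla t_y(z)$ does not depend on $a_y$. Hence $\mathbb P(\hat y=y)=\mathbb E\Phi(h)$. By dominated convergence, its gradient in $w$ is $\mathbb E[\varphi(h)\nabla t_y(z)]$. Moreover,
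$$\int_{-h}^{r-h}\Big(\frac1r+s\Big(1-\frac{h+s}r\Big)\Big)\varphi(s)\,ds=\Big[-\Big(1-\frac{h+s}r\Big)\varphi(s)\Big]_{-h}^{r-h}=\varphi(h).$$
So that gradient equals $\mathbb E[\mathbf 1\{\hat y=y\}H]$. Multiplying by the cost and summing over $y$ gives (i).

For (ii) we use the rotation argument of Maurey and Pisier (see Ledoux, 1994). Along the arc from $z$ to $z'$, the velocity is standard normal and independent of the position. Therefore $\mathbb E|f(z)-f(z')|\le\sigma\,\mathbb E\|\nabla f(z)\|$ for Lipschitz $f$. Take $f=\min\{1,(t_y)_+/s\}$ and let $s\downarrow0$. This gives
$$2\,\mathbb P(\hat y_z=y,\ \hat y_{z'}\ne y)\le\frac\sigma\eta\,\mathbb E\varphi(h)=\frac\sigma\eta\,\mathbb E[\mathbf 1\{\hat y=y\}a_y].$$
Sum over $y$ and use $\mathbb E\max_ya_y\le\sqrt{2\ln N}$. ∎

The next lemma says that nearly tied constraints have nearly equal normals on average. The idea is that a sharp corner would make the concave function $t_{\hat y}$ drift downward under a small perturbation. By symmetry, such a drift can only come from label changes, and Lemma 1 shows that these are rare.

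**Lemma 2.** For $0<\delta\le1$, let
$$\omega=\max\{\|v_{\hat yy'}-v\|:\ y'\ne\hat y,\ z\cdot v_{\hat yy'}\le t+\delta^3r\}.$$
Then $\mathbb E\omega\le C\delta/\eta$.

*Proof.* Take $\sigma=\delta^2r\eta\le1$ and $z'$ as in Lemma 1. Put $\Delta=t_{\hat y}(z)-t_{\hat y}(z')$, and let $\psi$ clip its argument to $[-\delta r,\delta r]$. The pair $(z,z')$ is exchangeable and $\psi$ is odd, so $\mathbb E[\psi(\Delta)\mathbf 1\{\hat y_z=\hat y_{z'}\}]=0$. Consequently
$$\mathbb E\psi(\Delta)\le\delta r\,\mathbb P(\hat y_z\ne\hat y_{z'})\le\sigma\delta/\eta.\tag{1}$$

Let $v'$ attain the maximum in $\omega$. Put $U=\max\{-\xi\cdot v,-\xi\cdot v'\}$ and $B=\max_{y\ne y'}|\epsilon\cdot v_{yy'}|$. Since $t_{\hat y}(z')\le\min\{z'\cdot v,z'\cdot v'\}$,
$$\Delta\ge U\sin\sigma-\delta^3r-\sigma^2B/2 .$$
Here $\mathbb E[U\mid z]=\omega/\sqrt{2\pi}$, $\mathbb EU^2\le2/\eta^2$, and $\mathbb EB\le\sqrt{2\ln(2N^2)}/\eta\le3/(r\eta)$.

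The function $\psi$ is nondecreasing and 1-Lipschitz, and $\psi(s)\ge s-s^2/(4\delta r)$. Hence
$$\mathbb E\psi(\Delta)\ge\frac{\sin\sigma}{\sqrt{2\pi}}\,\mathbb E\omega-\frac{\sigma^2}{2\delta r\eta^2}-\delta^3r-\frac{3\sigma^2}{2r\eta}\ \ge\ \frac{\sin\sigma}{\sqrt{2\pi}}\,\mathbb E\omega-\frac{3\sigma\delta}\eta .$$
Compare with (1) and use $\sin\sigma\ge\sigma/2$. ∎

**Theorem 3 (Dimension-free gradient).** For every $w$ and every example with margin $\eta$,
$$\mathbb E\hat g=\nabla_w\mathbb E\,\ell(y^\star,\hat y_{w+\epsilon}),\qquad \mathbb E\|\hat g\|^2\le C\,\frac{\ln N}{\eta^2}.$$

*Proof.* Imagine the bisection continued forever, and put $H_j=0$ if the rule stops in step 2. Up to a null set, it stops exactly when $t\ge r$. Otherwise both $t$ and $z\cdot v_j$ lie in the $j$-th interval, which has length $2^{-j}r$. With $\omega$ taken at $\delta=2^{-j/3}$, we get
$$\|H_j-H\|\le(1/r+|a|)\,\omega+2^{-j}|a|/\eta .$$
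Since $|a|\le\max_y|u_y\cdot\epsilon|$, we have $\|a\|_{L^{200}}\le C/r$. Also $\omega\le2/\eta$. Hölder's inequality and Lemma 2 give
$$\mathbb E[(1/r+|a|)^2\omega^2]\le\frac C{r^2}\big(\mathbb E\omega^{2/0.99}\big)^{0.99}\le\frac{C}{r^2\eta^2}\,2^{-0.33j}.$$
The same bound therefore holds for $\mathbb E\|H_j-H\|^2$ and for $\mathbb E\|H_j-H_{j-1}\|^2$. Clearly $\mathbb E\|H_0\|^2\le C/(r\eta)^2$.

As $J$ is independent of $\epsilon$ and $2^{-0.33}<0.8$, Minkowski's inequality yields
$$\|\hat g\|_{L^2}\le\|H_0\|_{L^2}+\sum_{j\ge1}0.8^{-j/2}\|H_j-H_{j-1}\|_{L^2}\le\frac C{r\eta}.$$
We may thus take expectations term by term. The series telescopes to $\mathbb E[\ell(y^\star,\hat y)H]$, and Lemma 1 applies. ∎

**Corollary 4 (Upper bounds).** Expected excess $\mathbb EF(\hat w)-\min F$ of at most $C\Gamma/m$ is achievable with budget 10. Excess $Cd/m$ is achievable with one call per example. Excess $C/m$ is achievable with unlimited calls.

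*Proof.* We use the following result of Lacoste-Julien et al. (2012). For a $\mu$-strongly convex function with unbiased stochastic gradients of second moment at most $V$, projected stochastic gradient descent with weighted averaging has expected excess at most $2V/(\mu(m+1))$ after $m$ steps.

Apply it on the unit ball, which contains the minimizer of $F$, with a fresh example at each step. The estimator $\ell(y^\star,\hat y_{w+\epsilon})\epsilon$ uses one call and has second moment at most $d$. The average of $d$ copies on the same example has second moment at most 2. The estimator $\hat g$ is covered by Theorem 3, and $\mathbb E(2+J)^3=756<10^3$. For the first claim, use whichever of the two estimators has the smaller bound. ∎

Running the rule with probability $1/6$ and multiplying its output by 6 preserves Theorem 3. So one call per example *on average* suffices for a dimension-free rate.

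## 5 Lower Bounds

The labels of the hard problem are the leaves of a tree with a Gaussian vector at each node, as in the generalized random energy model of Derrida (1985). The cost of a leaf depends equally on all $k$ vectors along its path, while its feature vector weights them geometrically. Comparing two leaves then exposes little more than the vectors at the point where their paths split. A few calls reveal only about a $1/k$ fraction of what determines the cost.

### 5.1 The construction

Fix integers $b\ge2$ and $k\ge1$, and put $L=k\ln b$. Fix an integer $D\ge C_0kL$ with $2D\le d$. The absolute constants $C_0$ (large) and $\kappa$ (small), and a number $0<\alpha\le D^{-1/2}$, are chosen in Lemma 5. Write vectors as $q=(q_1,q_2)\in\mathbb R^{d-D}\times\mathbb R^D$.

For each level $j\le k$, choose unit vectors $e_{j,1},\dots,e_{j,b}\in\mathbb R^{d-D}$ with pairwise inner products at most $1/2$. Different levels use disjoint coordinates. Normalized random sign vectors and Hoeffding's inequality show that $\lceil16\ln b\rceil$ coordinates per level suffice. This is at most $18L\le d-D$ coordinates in total.

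**Features.** Nodes are nonempty strings over $\{1,\dots,b\}$ of length at most $k$, and leaves are those of length $k$. The *path* of a leaf $s$ consists of its prefixes $s_{\le j}$. Each example has a fresh matrix $G$ with one independent row $g_\nu\sim\mathcal N(0,I_D)$ for each node $\nu$. Leaf $s$ has features and witness
$$\phi(s)=\sum_{j=1}^k\alpha^{j-1}\Big(\kappa\,e_{j,s_j},\ \frac{g_{s_{\le j}}}{\sqrt D}\Big),\qquad u_s=\frac1{\sqrt k}\sum_{j=1}^k(e_{j,s_j},0).$$

Let $\mathcal E$ be the event that, for every leaf, the $k$ rows on its path form a matrix of operator norm at most $2\sqrt D$. The norm of such a matrix exceeds $\sqrt D+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Hence $\mathbb P(\mathcal E^c)\le e^{L-D/8}\le e^{-D/16}$.

Suppose that $\mathcal E$ holds and that $s,s'$ first differ at level $j$. Then
$$u_s\cdot(\phi(s)-\phi(s'))\ge\frac{\kappa\alpha^{j-1}}{2\sqrt k},\qquad\|\phi(s)-\phi(s')\|\le10\alpha^{j-1}.$$
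So the margin is at least $\kappa/(20\sqrt k)$.

**Costs.** Draw a uniform target leaf $s^0$, independently of $G$. We use two variants. Each specifies which leaves are *active*, and gives every leaf a unit vector $p_s$ indexed by the nodes.

- **Variant A.** All leaves except $s^0$ are active. The vector $p_s$ is $k^{-1/2}$ times the indicator of the path of $s$.
- **Variant B.** Here $b=k=2$. A leaf is active if $s_1\ne s_1^0$. The vector $p_s$ is the indicator of the single node $s$.

In both variants each leaf is active with the same probability $\pi_0\ge1/2$. Put $\mu_s=G^\top p_s$.

The problem has a hidden parameter $\theta\in\mathbb R^D$, shared by all examples. Write $\tau=\|\theta\|$ and $\bar\theta=\theta/\tau$. Given $G$ and $s^0$, the active leaves receive independent bits with
$$\mathbb P(B_s=1)=\tfrac12+\tfrac14\sin(\theta\cdot\mu_s).$$
Inactive leaves have $B_s=0$.

On $\mathcal E$, the feasible labels are the pairs $(s,B_s)$, ordered by their leaves, and the target is $(s^0,0)$. Off $\mathcal E$, the target is the only feasible label and its feature vector is zero. The cost between two labels is 1 if their bits differ and 0 otherwise.

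### 5.2 The risk

We first show that a good weight vector must be correlated with $\theta$.

**Lemma 5.** The constants $\kappa,C_0$ and the number $\alpha=\alpha(b,k,D)$ can be chosen so that the following holds in both variants. There are a number $R_*$ and a map $M:\mathbb R^d\to\mathbb R^D$, neither depending on $\theta$, such that $\|M\|\le2\sqrt L$ and:

1. $|R_0(q)-R_*-\frac{\pi_0}4\theta\cdot M(q)|\le C\tau^3L^{3/2}$ for all $q$;
2. $R\big((0,-\sqrt D\,\bar\theta)\big)\le R_*-c\tau\sqrt L+C\tau^3L^{3/2}$;
3. $\nabla R(0)=(0,\beta\bar\theta)$, where $\beta$ depends on $\theta$ only through $\tau$, and $\beta\ge c\tau\sqrt{L/D}-C\tau^3L^{3/2}$.

*Proof.* Let $\hat s(q)$ be the leaf maximizing $q\cdot\phi(s)$. It depends on $G$ but not on $s^0$ or the bits. With $R_*=\pi_0\mathbb P(\mathcal E)/2$,
$$R_0(q)=R_*+\frac{\pi_0}4\,\mathbb E\big[\mathbf 1_{\mathcal E}\sin(\theta\cdot\mu_{\hat s(q)})\big].\tag{2}$$
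Define $M(q)=\mathbb E[\mathbf 1_{\mathcal E}\,\mu_{\hat s(q)}]$. For a unit vector $e$, the $b^k$ variables $e\cdot\mu_s$ are standard normal. So $\max_s|e\cdot\mu_s|$ has mean at most $2\sqrt L$ and third moment at most $CL^{3/2}$. This gives the bound on $M$. Together with $|\sin t-t|\le|t|^3/6$, it also gives item 1.

The law of $G$ and the event $\mathcal E$ are invariant under orthogonal maps of $\mathbb R^D$. Hence, for unit $e$ and $h>0$,
$$\mathbb E_{\epsilon_1}M(\epsilon_1,he)=A(h)\,e$$
for a scalar function with $|A|\le2\sqrt L$. We claim that $\lim_{\alpha\to0}A(h)\ge c\sqrt L$ whenever $h\ge\sqrt D/2$.

As $\alpha\to0$, the leaf $\hat s(\epsilon_1,he)$ almost surely becomes the greedy one. At level $j$, the greedy path takes the child $i$ maximizing $\kappa\,\epsilon_1\cdot e_{j,i}+h\gamma_i/\sqrt D$. Here the $\gamma_i$ are the $e$-components of the children's rows, which are fresh independent standard normals. The selected $\gamma_i$ is at least
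$$\max_i\gamma_i-4\kappa\max_i|\epsilon_1\cdot e_{j,i}|.$$
For a small absolute $\kappa$, this has mean at least $c\sqrt{\ln b}$. Thus in the limit $\mathbb E[e\cdot\mu_{\hat s}]\ge c\sqrt L$ in both variants. Inserting $\mathbf 1_{\mathcal E}$ changes this by at most $C\sqrt{L\,\mathbb P(\mathcal E^c)}$, which is negligible for large $C_0$. The claim follows.

Let $q_2=\sqrt D\,e+\epsilon_2$. With probability tending to one as $D\to\infty$, we have $\|\epsilon_2\|,\|q_2\|\ge\sqrt D/2$ and $e\cdot q_2\ge\|q_2\|/2$. Take $C_0$ large and then $\alpha$ small. The claim, the bound $|A|\le2\sqrt L$ and dominated convergence give
$$\mathbb E\Big[\frac{e\cdot q_2}{\|q_2\|}A(\|q_2\|)\Big]\ge c\sqrt L,\qquad\mathbb E\big[\|\epsilon_2\|A(\|\epsilon_2\|)\big]\ge c\sqrt{DL}.\tag{3}$$
Item 2 follows from item 1 and the first inequality with $e=-\bar\theta$.

By (2) and orthogonal invariance, $R_0(q)-R_*$ is odd in $q_2$. It is also unchanged when the same orthogonal map is applied to $q_2$ and $\theta$. So $\nabla R(0)=\mathbb E[\epsilon(R_0(\epsilon)-R_*)]$ has the form stated in item 3. By item 1,
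$$\beta\ge\frac{\pi_0\tau}{4D}\,\mathbb E\big[\|\epsilon_2\|A(\|\epsilon_2\|)\big]-C\tau^3L^{3/2},$$
and the second inequality in (3) completes the proof. ∎

### 5.3 What the calls reveal

Next we show that few calls cannot produce such a correlation. The argument is a spherical form of the van Trees method (Gill and Levit, 1995). Its second step bounds Fisher information by the length of a message, an idea used by Barnes et al. (2020). The additional difficulty here is that each call also returns an exact vector in $\mathbb R^d$.

**Lemma 6.** Let $\theta$ be uniform on the sphere of radius $\tau$. In variant A, assume budget $T$ and put $I=T^3D/k$. In variant B, assume at most one call per example and put $I=1$. Then every bounded $\hat v\in\mathbb R^D$ computed by the learner satisfies
$$|\mathbb E[\bar\theta\cdot\hat v]|\le C\,\frac{\tau\sqrt{mI}}D\,\big(\mathbb E\|\hat v\|^2\big)^{1/2}.$$

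*Proof.* A superscript $\perp$ denotes projection orthogonally to $\theta$, applied row by row in the case of $G$.

**Step 1: reduction to one example.** Let $\zeta_s$ be the derivative of the log-probability of $B_s$ with respect to $\theta\cdot\mu_s$. Set $\zeta_s=0$ if $s$ is inactive or $\mathcal E$ fails. Then $|\zeta_s|\le1$ and $\mathbb E[\zeta_s\mid G,s^0]=0$. For example $i$, put $\Sigma_i=\sum_s\zeta_s\mu_s^\perp$.

The field $f(\theta)=\mathbb E_\theta\hat v$ is smooth, because $\theta$ enters only through finitely many bit probabilities, whose derivatives are bounded on $\mathcal E$. Its tangential divergence on the sphere is $\mathbb E_\theta[\hat v\cdot\sum_i\Sigma_i]$. By the divergence theorem on the sphere, the tangential divergence has mean $(D-1)\tau^{-1}\mathbb E[\bar\theta\cdot f(\theta)]$. Therefore
$$\mathbb E[\bar\theta\cdot\hat v]=\frac\tau{D-1}\,\mathbb E\Big[\hat v\cdot\sum_i\Sigma_i\Big].\tag{4}$$

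From now on fix $\theta$. Let $\mathcal T$ be the transcript, including the learner's random bits. In variant A we enlarge it as described in Step 4. Put $X_i=\mathbb E[\Sigma_i\mid\mathcal T]$.

Each answer in $\mathcal T$ is a function of the earlier entries and of one example, which those entries select. Conditioning a product measure on a function of one factor leaves it a product. By induction, the examples are independent given $\mathcal T$. So $\mathbb E[X_i\cdot X_{i'}]=\mathbb E[\Sigma_i\cdot\Sigma_{i'}]=0$ for $i\ne i'$. By (4) and the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_i\mathbb E\|X_i\|^2\le CmI.\tag{5}$$

**Step 2: what is known about $G$.** Fix $i$. Let $S$ be the sequence of leaves of example $i$ shown in $\mathcal T$, beginning with $s^0$, and let $n$ be its length. Off $\mathcal E$, take $S$ to be empty.

Partition the nodes on the shown paths into *segments*, putting two nodes together when they lie on the paths of exactly the same shown leaves. A segment is a run of consecutive nodes, and each shown path is a union of at most $n$ segments. Associate with each segment the vector $(1,\alpha,\alpha^2,\dots)$ supported on it, read from the top down. These vectors have disjoint supports. Let $\Pi_S$ be the orthogonal projection onto their span. The features of all shown leaves are determined by $S$ and $\Pi_SG$.

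Let $\mathcal H$ consist of the learner's random bits, all other examples, and the variables $s^0$, $G\bar\theta$ and $(B_s)_s$ of example $i$. The Gaussian matrix $G^\perp$ is independent of $\mathcal H$. Put $\mathcal G=(\mathcal H,S,\Pi_SG^\perp)$. The interaction can be replayed from $\mathcal G$, so $\mathcal G$ determines $\mathcal T$. It also determines every $\zeta_s$. Let
$$W=\big\|\mathbb E[G^\perp-\Pi_SG^\perp\mid\mathcal G]\big\|_F .$$
Since $\|p_s\|=1$, every leaf satisfies
$$\|\mathbb E[\mu_s^\perp\mid\mathcal G]\|\le\|G^\top\Pi_Sp_s\|+W.\tag{6}$$

To bound $W$, fix a sequence $S'$ of length $j\ge1$, and let $\chi=\mathbb P(S=S'\mid\mathcal H,\Pi_{S'}G^\perp)$. Given $\mathcal H$ and $\Pi_{S'}G^\perp$, the matrix $G^\perp-\Pi_{S'}G^\perp$ is standard Gaussian on a subspace. A standard Gaussian conditioned on an event of probability $\chi$ has a mean of squared norm at most $2\ln(1/\chi)$, by Jensen's inequality applied to its moment generating function. Moreover, $\chi\ln(1/\chi)\le h\chi+e^{-h}$ for every $h$. Hence
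$$\mathbb E[\mathbf 1\{S=S'\}W^2]\le2h\,\mathbb P(S=S')+2e^{-h}.$$
Take $h=j(L+1)$ and sum over the at most $e^{jL}$ sequences of length $j$. Multiplying by $j^2$ and summing over $j$ gives
$$\mathbb E[n^2W^2]\le2(L+1)\,\mathbb En^3+4.\tag{7}$$

**Step 3: variant B.** Here $n\le2$. If an active leaf $s$ is not shown, then $\Pi_Sp_s=0$. If it is shown, its path is disjoint from that of $s^0$ and forms one segment. Then $\Pi_Sp_s$ is supported on this path and has norm at most $\alpha$. On $\mathcal E$, it follows that $\|G^\top\Pi_Sp_s\|\le2\alpha\sqrt D\le2$.

There are two active leaves, so (6) gives $\|\mathbb E[\Sigma_i\mid\mathcal G]\|\le\mathbf 1\{n\ge1\}(4+2W)$. Jensen's inequality and (7) give $\mathbb E\|X_i\|^2\le C$, which proves (5).

**Step 4: variant A.** On $\mathcal E$, we answer each call $(q,\lambda)$ with extra information. Go through the leaves not yet shown in decreasing order of $q\cdot\phi(s)$, breaking ties by the fixed order. Show each one with its features and bit, until both bit values have occurred among these new leaves or none remains. Every remaining leaf loses to a new leaf with the same bit, so the answer to the call has now been shown. Show it once more.

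Given the past and $G$, each new bit takes either value with probability at least $1/4$. So the number $K$ of leaves shown in a call is conditionally dominated by 2 plus a geometric variable of mean 4. A direct calculation gives $\mathbb E[e^{K/8}\mid\text{past}]\le e$. The maximal inequality for the supermartingale $\exp(\sum(K-8)/8)$ now shows that $n\le1+8n_i+V$, where $V\ge0$ and $\mathbb P(V\ge t)\le e^{-t/8}$. Thus
$$\mathbb En^3\le C(1+\mathbb En_i^3).\tag{8}$$

In this procedure, each leaf is selected using only $G$ and the earlier transcript. Given $G$ and $\mathcal T$, the unshown bits therefore keep their original law, and their $\zeta_s$ have mean zero. Summing over distinct shown leaves, we obtain
$$X_i=\mathbb E\Big[\sum_{s\in S}\zeta_s\mu_s^\perp\ \Big|\ \mathcal T\Big].$$

A normalized segment vector has $\ell_1$-norm at most 2, so its inner product with $p_s$ is at most $2/\sqrt k$. For a shown leaf $s$, the vector $\Pi_Sp_s$ is therefore supported on the path of $s$ and has norm at most $2\sqrt{n/k}$. On $\mathcal E$, this gives $\|G^\top\Pi_Sp_s\|\le4\sqrt{nD/k}$. By Jensen's inequality, (6)–(8) and $L\le D/k$,
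$$\mathbb E\|X_i\|^2\le\mathbb E\Big[n^2\big(4\sqrt{nD/k}+W\big)^2\Big]\le C\,\frac Dk\,(1+\mathbb En_i^3).$$
Summing over $i$ proves (5). ∎

### 5.4 The main theorems

Combining the two lemmas gives the following bounds, in which $d_0$ and $\eta_0$ are positive absolute constants.

**Theorem 7 (Bounded inference).** Let $d\ge d_0$, $\eta\le\eta_0$ and $\ln N\ge\eta^{-2}$. Consider any learner with budget $T$ for problems with $d$ features, at most $N$ labels and margin $\eta$.

(a) If $m\ge\Gamma^3$, then on some such problem
$$\mathbb EF(\hat w)-\min F\ge\frac{c\,\Gamma}{T^3m}.$$

(b) If $m\ge d\,\Gamma$, then on some such problem
$$\mathbb ER_0(\hat w)-\min_{\|w\|\le\sqrt d}R(w)\ge c\sqrt{\frac{d\,\Gamma}{T^3m}} .$$

**Theorem 8 (One inference).** Let $d\ge d_0$ and $m\ge d^3$. For any learner that makes at most one call per example, each of the following holds on some problem with at most four labels and margin $\eta_0$:
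$$\mathbb EF(\hat w)-\min F\ge\frac{cd}m,\qquad\qquad\mathbb ER_0(\hat w)-\min_{\|w\|\le\sqrt d}R(w)\ge\frac{cd}{\sqrt m}.$$

*Proof of both theorems.* Draw $\theta$ uniformly from the sphere of radius $\tau=c_1D/\sqrt{mI}$, where $c_1$ is a small absolute constant. It suffices to bound the excess on average over $\theta$. Lemma 6 now reads
$$|\mathbb E[\bar\theta\cdot\hat v]|\le Cc_1(\mathbb E\|\hat v\|^2)^{1/2}.\tag{9}$$

*The risk.* Suppose that $\tau^2L\le2c_1^2$. Apply (9) to $\hat v=M(\hat w)$. Items 1 and 2 of Lemma 5 give, for small $c_1$,
$$\mathbb E\Big[R_0(\hat w)-\min_{\|w\|\le\sqrt d}R(w)\Big]\ge c\,\tau\sqrt L=c\,c_1D\sqrt{\frac L{mI}}.\tag{10}$$

*The regularized objective.* Suppose that $\tau^2L\sqrt D\le2c_1^2$. For small $c_1$, item 3 gives $\beta\ge c\tau\sqrt{L/D}$. We may assume $\|\hat w\|\le2$, since replacing a longer output by 0 lowers $F$. Let $h^2=\mathbb E\|\hat w\|^2$. Strong convexity and (9), applied to $\hat w_2$ with $Cc_1\le1/2$, give
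$$\mathbb E[F(\hat w)-F(0)]\ge-\beta h/2+h^2/4\ge-\beta^2/4 .$$
Smoothness gives $\min F\le F(0)-\beta^2/3$. Hence
$$\mathbb E[F(\hat w)-\min F]\ge\frac{\beta^2}{12}\ge c\,c_1^2\,\frac{DL}{mI}.\tag{11}$$

*Parameters for Theorem 8.* Use variant B with $D=\lfloor d/2\rfloor$, so that $L=2\ln2$ and $I=1$. The margin is at least $\eta_0$ if $\eta_0\le\kappa/30$. Both conditions on $\tau$ hold because $m\ge d^3$. Then (10) and (11) are the claimed bounds.

*Parameters for Theorem 7.* Use variant A. For a small absolute constant $c_0$, put
$$k=\big\lfloor c_0\min\{\eta^{-2},\sqrt\Gamma\}\big\rfloor,\qquad b=\big\lfloor\exp(c_0^2\Gamma/k^2)\big\rfloor .$$
Since $\Gamma\ge\min\{d,\eta^{-4}\}$, suitable $d_0$ and $\eta_0$ ensure $k\ge1$. The exponent in $b$ is at least 1, so $b\ge2$ and
$$c_0^2\Gamma/2\le kL\le c_0^2\Gamma .$$
Moreover,
$$L\le2c_0\max\{\Gamma\eta^2,\sqrt\Gamma\}\le\ln N,\qquad\frac{\kappa}{20\sqrt k}\ge\eta .$$
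So the problem has at most $N$ labels and margin $\eta$.

Take $D=\lfloor\Gamma/2\rfloor$ for (a) and $D=\lfloor d/2\rfloor$ for (b). Both satisfy $D\ge C_0kL$ when $c_0$ is small. We have $\tau^2L=c_1^2DkL/(T^3m)$, so in each part the assumption on $m$ gives the required condition on $\tau$. Substituting $I=T^3D/k$ in (11) gives (a), and substituting it in (10) gives (b). ∎

The risk bounds also hold with $R(\hat w)$ in place of $R_0(\hat w)$, because adding Gaussian noise to the output defines another learner. Since $\inf R_0\le\inf R$, they also bound the excess over the best linear decoder.

## 6 Discussion and Future Work

For every fixed budget $T\ge10$, Corollary 4 and Theorem 7(a) determine the optimal rate up to a constant factor. For one call per example, Corollary 4 and Theorem 8 do the same. The lower bounds concern the information that inference provides, so no change of surrogate loss avoids them.

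The answer has two regimes. When $d\le\eta^{-2}\ln N$, the feature vectors returned by a bounded number of calls do not improve the worst-case rate. The score-function estimator, which ignores them, is optimal. In this regime the excess risk is at least of order $d/\sqrt m$, against the PAC-Bayesian benchmark $\sqrt{d/m}$. When $d$ is larger, feature differences do help, and the rule of Section 3 uses them optimally. That rule also bears on the question of Karmon and Keshet about how the orbit and probit losses are related, since it writes the probit gradient exactly as an average of orbit-shaped updates.

Several questions remain open. We do not claim that the factor $T^3$ is sharp. It shows that the rate $O(1/m)$ requires a budget of order at least $\Gamma^{1/3}$, while averaging independent gradient estimates attains that rate with budget $O(\Gamma)$. We have no matching upper bound for the unregularized risk, which is not convex. The update rule needs the witnesses, and Theorem 7 does not settle margins below $1/\sqrt{\ln N}$. Finally, the hard problems use features of very different scales and a decoder whose internal computations are hidden. Better rates may be possible for binary features, or for decoders that expose their dynamic programming tables.
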